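# Rooted and Strong Connectivity Together under Orientation Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under orientation constraints, a cheapest network with $k$ arc-disjoint paths from a root to every node can be found exactly, and a cheapest strongly connected network can be approximated within a constant. Both results are due to Khanna, Naor and Shepherd. We ask whether the two requirements can be met at once. We give a deterministic 5-approximation algorithm for every $k$ and all nonnegative costs, where the two directions of an edge may cost different amounts. The guarantee is relative to the cut relaxation. It holds more generally when $k$ is replaced by a positive, non-increasing, intersecting supermodular function on the sets avoiding the root. We also mark the limits of this result. If $k$ paths from the root and $\ell\le k$ paths back to it are required, then the integrality gap of the relaxation is bounded exactly when $\ell\le 1$. If the function is not required to be non-increasing, then even deciding feasibility is NP-hard.

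## 1 Introduction

Let $D=(V,A)$ be a digraph, possibly with parallel arcs, with costs $c:A\to\mathbb Q_+$ and a root $r$. Some arcs are grouped into disjoint *constrained pairs* $\{a,a^-\}$, each consisting of two opposite arcs on the same two nodes. A set of arcs is *oriented* if it has at most one arc from each pair. Thus a pair models an undirected edge that can be installed in either direction, but not in both.

Khanna, Naor and Shepherd [12] treated the following two problems.

(R) Find a cheapest oriented set containing $k$ arc-disjoint paths from $r$ to each other node.

(S) Find a cheapest oriented set that is strongly connected.

They solved (R) exactly, extending work of Frank [5], and gave a 4-approximation for (S). We study the problem that asks for both.

(RS) Find a cheapest oriented set that is strongly connected and contains $k$ arc-disjoint paths from $r$ to each other node.

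This is the design problem for a network that must deliver from a source with redundancy, while every node must also be able to reply.

We work with a more general requirement. A *rooted requirement* is a function $f$, given by a value oracle, that assigns a positive integer to every nonempty $X\subseteq V-r$ and is *intersecting supermodular*:
$$f(X)+f(X')\le f(X\cap X')+f(X\cup X')\qquad\text{whenever } X\cap X'\neq\emptyset .$$
It is *non-increasing* if $f(X)\ge f(X')$ whenever $\emptyset\ne X\subseteq X'$. The constant function $k$ is an example. It remains one if its values on single nodes are raised to impose lower bounds on in-degrees. Writing $\delta^-(X)$ and $\delta^+(X)$ for the sets of arcs entering and leaving $X$, we consider the program

$$
\begin{aligned}
(I)\qquad \min\ \ & \textstyle\sum_{a\in A}c_ax_a\\
& x(\delta^-(X))\ge f(X) && \text{for each nonempty } X\subseteq V-r &&(1)\\
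& x(\delta^+(X))\ge 1 && \text{for each nonempty } X\subseteq V-r &&(2)\\
& x_a+x_{a^-}\le 1 && \text{for each constrained pair} &&(3)\\
& x_a\in\{0,1\} && \text{for each } a\in A. &&(4)
\end{aligned}
$$

Its *relaxation* replaces (4) by $0\le x_a\le 1$. Problem (RS) is the case $f\equiv k$.

### 1.1 Our Problem

Without constraints (3), one obtains a 2-approximation by satisfying (1) and (2) separately and taking the union, as in Frederickson and JáJá [9]. For $f\equiv1$ this factor was recently lowered slightly by Hajiaghayi and Yun [11]. With constraints (3), the two halves may use an edge in opposite directions.

For (S), the conflicts are resolved in [12] by covering the bridges of the union and then applying the orientation theorem of Boesch and Tindell [1]. This repair is not enough when $k\ge2$. Suppose $r$ is joined to a node $v$ by one arc $(r,v)$ and one undirected edge. There is no bridge, and (R) with $k=2$ and (S) are both feasible, yet (RS) is not. In general, turning around one arc of a rooted solution can require a whole chain of further purchases, including other reversals.

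A digraph with $k$ arc-disjoint paths from $r$ to every node and $\ell$ arc-disjoint paths from every node to $r$ is called $(k,\ell)$*-edge-connected*. Frank [6] characterized the undirected graphs that have such an orientation, and Király [14] gave fast algorithms for finding one when $\ell=1$. The work closest to ours is that of Singh and Végh [15]. They gave a 6-approximation for buying a $(k,\ell)$-edge-connected network when all edges are undirected and both directions of an edge cost the same. They also showed that in the model of [12] the relaxation has integrality gap $\Omega(|V|)$ for $k=\ell=2$. Cygan, Kortsarz and Nutov [3] treated Steiner requirements with symmetric costs, and Frank, Király and Király [8] extended the exact solution of (R) to hypergraphs.

None of these results covers (RS) with $k\ge2$ and asymmetric costs. The bicriteria algorithm of [12] does not either: it lowers every requirement by one, and so discards (2) altogether. We have not found this case raised in the literature, and we know of no constant-factor algorithm for it even when $k=2$.

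### 1.2 Our Results

Our main result is a polynomial time algorithm for (I) with a non-increasing rooted requirement. Its solution costs at most 5 times the optimum of the relaxation (Theorem 5). In particular, (RS) has a constant-factor approximation whose ratio does not depend on $k$. For $\ell=1$, this also improves the factor 6 of [15], in a more general model. We claim no improvement for $k=1$. There the factor 4 of [12] is better, and it drops further when combined with recent algorithms for tree augmentation [2].

The algorithm rests on a replacement for the Boesch–Tindell theorem. For non-increasing $f$, if several oriented solutions of (1) have a strongly connected union, then the union contains a single oriented solution of both (1) and (2) (Theorem 3). So it is enough to extend one optimal solution of (1) by arcs that can each be used in *some* solution of (1). We buy these arcs by a primal-dual method, whose outline of growing sets and then expanding them is that of Edmonds' branching algorithm [4]. Each dual step includes a shortest path computation in an auxiliary digraph, a variant of the exchange graphs used for submodular flows [7]. Each arc has separate budgets for two roles, an idea that goes back to tree augmentation [9, 13]. The main difficulty is that the paths found at different levels overlap. We prune them so that each dual variable is charged only twice.

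Finally, we show that both restrictions matter. For all $k\ge\ell\ge2$ the relaxation for $(k,\ell)$-edge-connectivity has gap $\Omega(|V|)$ (Theorem 10, a simple extension of the negative result of [15]). Hence, for $k\ge \ell$, the gap is $1$ when $\ell=0$, at most $5$ when $\ell=1$, and unbounded otherwise. For rooted requirements that need not be non-increasing, deciding feasibility of (I) is NP-hard (Theorem 11).

## 2 Preliminaries

For $B\subseteq A$, let $\chi^B$ be its incidence vector and let $\rho_B(X)=|B\cap\delta^-(X)|$. We call $B$ a *cover* if $\chi^B$ satisfies (1). Since $f$ is positive, $r$ reaches every node in a cover. The feasible solutions of (I) are therefore the strongly connected oriented covers. Let $P$ be the set of vectors $x\in[0,1]^A$ satisfying (1) and (3). We use the following special case of [12, Theorem 2], stated with all arcs reversed.

**Theorem 1 ([12])** *For every rooted requirement $f$, the extreme points of $P$ are integral.*

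Constraints (1) can be separated by minimizing, for each node $v$, a submodular function over the sets containing $v$. Thus an optimal extreme point of $P$, or of a face of $P$, can be found in polynomial time [10].

From now until the end of Section 4, $f$ is non-increasing. Let $T$ be an oriented cover that is minimal under inclusion. A nonempty set $X\subseteq V-r$ is *tight* if $\rho_T(X)=f(X)$, and it is *closed* if no arc of $T$ leaves it. An arc $b\in A\setminus T$ is a *reversal* if it is paired with an arc of $T$, and is *ordinary* otherwise.

**Lemma 2**

*(a) If two tight sets meet, then their intersection and union are tight.*

*(b) Every set $\{v\}$ with $v\ne r$ is tight.*

*(c) If $X$ is tight, $Y$ is closed, and some arc of $T$ with head in $Y$ enters $X$, then $X\subseteq Y$.*

**Proof:** Part (a) follows from the submodularity of $\rho_T$ and the supermodularity of $f$.

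For (b), note that $T$ has an arc with head $v$, and by minimality each such arc enters a tight set. The intersection $X$ of these sets is tight and is entered by all these arcs. Hence $\rho_T(\{v\})\le\rho_T(X)=f(X)\le f(\{v\})$.

For (c), suppose $X\setminus Y\neq\emptyset$. At least $f(X\setminus Y)\ge f(X)$ arcs of $T$ enter $X\setminus Y$. Their tails are outside $Y$, so they all enter $X$. As $X$ is tight, no other arc of $T$ enters $X$, a contradiction. □

## 3 Strongly Connected Supports

In this section we show that constraints (2) need only be satisfied with some positive amount on the right-hand side.

**Theorem 3** *Let $f$ be a non-increasing rooted requirement, and let $S$ be the support of a point of $P$. If $(V,S)$ is strongly connected, then $S$ contains a strongly connected oriented cover. Given $S$, such a cover can be found in polynomial time.*

**Proof:** Let $P_S$ be the face of $P$ on which all coordinates outside $S$ vanish. By Theorem 1, its extreme points are oriented covers contained in $S$. Let $B\subseteq S$ be an oriented cover, let $R$ be the set of nodes that reach $r$ in $B$, and suppose $Y=V\setminus R$ is nonempty. We show how to enlarge $R$.

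Some arc of $S$ leaves $Y$, so $x(\delta^+(Y))$ has a positive maximum over $P_S$. An optimal extreme point gives an oriented cover $B'\subseteq S$ with an arc leaving $Y$. Let $B''$ consist of the arcs of $B$ with both ends in $R$ and the arcs of $B'$ with at least one end in $Y$. The two arcs of a pair have the same ends, so $B''$ is oriented.

We check that $B''$ is a cover. A set $X\subseteq Y$ is entered by the same arcs in $B''$ as in $B'$. If $X$ meets $R$, then at least $f(X\cap R)\ge f(X)$ arcs of $B$ enter $X\cap R$. No arc of $B$ leaves $Y$, so their tails lie in $R\setminus X$. These arcs belong to $B''$ and enter $X$.

In $B''$ every node of $R$ still reaches $r$, and so does some node of $Y$. We repeat until $R=V$. □

We will recognize supports of points of $P$ by a combinatorial condition. A sequence $b_1,\dots,b_m$ of distinct arcs of $A\setminus T$ is *safe* if, for each reversal $b_j$, every tight set that $b_j$ leaves is entered by some $b_i$ with $i<j$.

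**Lemma 4** *If $b_1,\dots,b_m$ is safe, then $T\cup\{b_1,\dots,b_m\}$ is the support of a point of $P$.*

**Proof:** Start from $\chi^T$. For each $i$, give $b_i$ the value $2^{-i}$, and if $b_i$ is a reversal, subtract $2^{-i}$ from its partner. The resulting vector has the required support, lies in $[0,1]^A$, and satisfies (3).

The total amount subtracted is less than $1$, so (1) holds for the sets that are not tight. A tight set $X$ loses value only through reversals that leave it. If $b_j$ is the first of these, then $X$ loses less than $2^{-j+1}$. It gains at least $2^{-j+1}$ from an earlier arc of the sequence. □

## 4 Non-Increasing Requirements

This section is devoted to our main result.

**Theorem 5** *Let $f$ be a non-increasing rooted requirement and let $c\geq 0$. If the relaxation of (I) is feasible, then a feasible solution of (I) of cost at most $5$ times the optimum of the relaxation can be found in deterministic polynomial time.*

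Fix an optimal solution $x$ of the relaxation; it is used only in the analysis. Let $T$ be a minimum cost oriented cover that is minimal under inclusion. By Theorem 1, $c(T)\le cx$.

We first define the auxiliary digraph. For an arc $b=(p,q)\in A\setminus T$, let

- $N(b)=\{p\}$ if $b$ is a reversal;
- $N(b)$ be the smallest tight set containing $p$ and $q$, if $b$ is ordinary and there is such a set;
- $N(b)=\{r\}$ otherwise.

These sets can be computed by submodular minimization. For each $w\in N(b)-q$ we create a *link* from $w$ to $q$, and say that it *belongs to* $b$. Links belonging to different arcs are distinct. Informally, a path of links carries spare in-degree to its last node, so that an arc of $T$ entering that node can be turned around.

The algorithm has three steps.

**1. Growing.** Give each arc $b\in A\setminus T$ a budget of $c_b$. Give each link belonging to $b$ a separate budget of $c_b$. We write $\bar c$ for the unspent part of a budget, and call an arc or link *exhausted* once this is zero. Set $H=T$.

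While $H$ is not strongly connected, choose a strong component $Y$ of $H$ that no arc of $H$ leaves. Since $r$ reaches every node, $r\notin Y$, and so $Y$ is closed. Perform the following *phase $Y$*.

Let $d_Y(v)$ be the distance from $V\setminus Y$ to $v$ along links, with lengths $\bar c$. Thus $d_Y=0$ outside $Y$. For each arc $b=(p,q)$ leaving $Y$, consider the number
$$\bar c(b)\ \text{ if $b$ is ordinary},\qquad d_Y(p)+\bar c(b)\ \text{ if $b$ is a reversal}.$$
Let $y_Y$ be the least of these numbers, which is finite by Lemma 7, and let $e_Y$ be an arc attaining it. Put $\varphi_Y(v)=\min\{d_Y(v),y_Y\}$ for all $v\in V$. For each $u\in Y$ with $d_Y(u)\le y_Y$, record a shortest path $R_Y(u)$ to $u$ whose first node, and no other, is outside $Y$. Now make the following charges:

- $\max\{\varphi_Y(q)-\varphi_Y(w),0\}$ to each link from $w$ to $q$;
- $y_Y$ to each ordinary arc leaving $Y$;
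- $y_Y-\varphi_Y(p)$ to each reversal $(p,q)$ leaving $Y$.

Finally, add $e_Y$ to $H$.

No budget is exceeded, by the triangle inequality and the choice of $y_Y$. After the phase, $e_Y$ and all links of the paths $R_Y(u)$ are exhausted. The phase charges exactly $\varphi_Y(u)$ in total to the links of $R_Y(u)$. If $e_Y$ is a reversal with tail $p$, then $R_Y(p)$ is defined.

Strong components only merge, and no set is chosen twice. Hence the chosen sets form a laminar family $\mathcal L$, and there are at most $2|V|$ phases. For $Y\in\mathcal L\cup\{V\}$, the *children* of $Y$ are the maximal members of $\mathcal L$ properly contained in $Y$. A node of $Y$ that lies in no child is an *own node* of $Y$.

If $Z\in\mathcal L$ and $Z\subsetneq Y$, then phase $Z$ precedes phase $Y$ (when $Y\neq V$), and $e_Z$ has both ends in $Y$. Let $G_Y$ be obtained by taking the arcs of $T$ inside $Y$ and the arcs $e_Z$ for the children $Z$, and contracting each child. Since $Y$ was a strong component of $H$,
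$$G_Y\text{ is strongly connected, and its only arc out of a child $Z$ is } e_Z. \tag{5}$$

**2. Pruning.** We select arcs and links by a recursive procedure $\mathrm{Expand}(Y,t,W,g)$. Its arguments are:

- a set $Y\in\mathcal L\cup\{V\}$ and a node $t\in Y$;
- optionally, a simple path $W$ of exhausted links from a node outside $Y$ to $t$;
- optionally, a link $g$ that enters $Y$ and has already been selected.

The task of the call is to connect all of $Y$ to $t$. The path $W$ is supplied when the caller may leave $t$ by a reversal, and $g$ is the link on which the caller arrives. We begin with $Y=V$, $t=r$, and neither $W$ nor $g$. A call does the following.

(a) If $W$ is present, *trim* it. Let $u$ be its last node with $d_Y(u)\le y_Y$. If $u\in Y$, replace the part of $W$ up to $u$ by $R_Y(u)$. If $u\notin Y$, delete the part before $u$. From now on $W$ denotes the trimmed path.

(b) If $t$ lies in a child $Z$, set $t_Z=t$ and $W_Z=W$. If $W$ is absent, so is $W_Z$.

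(c) If $t$ is an own node and $W$ is present, build a sequence of links called the *route*. Its first link is $g$ if the head of $g$ lies in a child that meets $W$, and is the first link of $W$ otherwise. Continue as follows until $t$ is reached.

- If the current link ends at an own node $v\neq t$, the next link is the link of $W$ out of $v$.
- If it ends in a child $Z$, let $g_Z$ be the current link, let $t_Z$ be the last node of $W$ in $Z$, and let $W_Z$ be the part of $W$ up to $t_Z$. The next link is the link of $W$ out of $t_Z$.

Select all links of the route. The route moves forward along $W$ and visits each child at most once.

(d) For each child $Z$ not treated in (b) or (c), select the arc $e_Z$ and let $t_Z$ be its tail. If $e_Z$ is a reversal, set $W_Z=R_Z(t_Z)$. Otherwise $W_Z$ is absent.

(e) For each child $Z$ not visited by a route, set $g_Z=g$ if the head of $g$ lies in $Z$, and leave $g_Z$ absent otherwise. Call $\mathrm{Expand}(Z,t_Z,W_Z,g_Z)$ for every child $Z$.

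In (a), the nodes of $R_Y(u)$ have $d_Y\le y_Y$ and the nodes after $u$ have $d_Y>y_Y$. Hence the trimmed path is simple, and only its first node is outside $Y$. Also $\varphi_Y$ is non-decreasing along it, starting from $0$. Therefore
$$\text{phase $Y$ charges exactly $\varphi_Y(t)$ in total to the links of the trimmed path } W. \tag{6}$$

**3. Orienting.** Let $F$ consist of the selected arcs and the arcs to which the selected links belong. Apply Theorem 3 to $T\cup F$ and output the result.

All three steps take polynomial time. Lemma 7 shows that $\sum_Y y_Y\le 2cx$, Lemma 8 that $c(F)\le2\sum_Yy_Y$, and Lemma 9 that Theorem 3 applies. We start with the properties of links.

**Lemma 6** *Let $\lambda$ be a link from $w$ to $q$ belonging to the arc $b=(p,q)$.*

*(a) If $\lambda$ enters a tight set, then so does $b$.*

*(b) The node $w$ reaches $q$ in $T+b$.*

*(c) If $\lambda$ enters a closed set, then $b$ is ordinary.*

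**Proof:** If $b$ is a reversal, then $w=p$, so (a) and (b) are immediate. A reversal cannot enter a closed set, since its partner would leave it. This proves (c).

Now let $b$ be ordinary. If $\lambda$ enters a tight set $X$ and $p\in X$, then $w\in N(b)\subseteq X$, a contradiction. This proves (a).

Part (b) is clear if $w=r$. Otherwise, let $X$ be the set of nodes of $N(b)$ that reach $p$ or $q$ by a path of $T$ inside $N(b)$. Every arc of $T$ entering $X$ enters $N(b)$. Hence $\rho_T(X)\le f(N(b))\le f(X)$, and $X$ is tight. It contains $p$ and $q$, so $X=N(b)$. □

**Lemma 7** *Every $y_Y$ is finite, and $\sum_{Y\in\mathcal L}y_Y\le 2cx$.*

**Proof:** For $\pi:V\to\mathbb R_+$ with $\pi(r)=0$ and for $b=(p,q)\in A\setminus T$, define
$$\Delta_\pi(b)=\pi(q)-\min_{w\in N(b)}\pi(w).$$
We first prove that
$$\sum_{b\in A\setminus T}x_b\,\Delta_\pi(b)\ge0. \tag{7}$$
The number $\Delta_\pi(b)$ is the integral over $\theta\ge0$ of the same expression for the indicator of $\{v:\pi(v)>\theta\}$. So we may assume that $\pi$ is the indicator of a set $U\subseteq V-r$.

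By Lemma 2(a) and (b), the maximal tight subsets $X_1,\dots,X_m$ of $U$ partition $U$. By (1) and (3),
$$x(\delta^-(X_i)\setminus T)\ \ge\sum_{a\in T\cap\delta^-(X_i)}(1-x_a)\ \ge\sum_{\text{reversals } b\in\delta^+(X_i)}x_b .$$
Move the last sum to the left and add these inequalities over $i$. A reversal $(p,q)$ gets the coefficient $\pi(q)-\pi(p)=\Delta_\pi(b)$. An ordinary arc $b$ gets the coefficient $1$ if it enters some $X_i$, and $0$ otherwise. In the first case $N(b)\not\subseteq U$, since otherwise $N(b)$ would be a tight subset of $U$ containing both ends of $b$. Thus $\Delta_\pi(b)=1$. In the second case $\Delta_\pi(b)\ge0$, because $N(b)$ contains $q$ or $r$. This proves (7).

Suppose that $y_Y$ is infinite in some phase, and let $\pi$ be the indicator of $U=\{v:d_Y(v)=\infty\}\subseteq Y$. No link enters $U$, so $\Delta_\pi(b)\le0$ for all $b$. Every arc $b$ leaving $Y$ is a reversal with tail in $U$, so it has $\Delta_\pi(b)=-1$. Now (7) contradicts $x(\delta^+(Y))\ge1$.

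For the bound, take $\pi=\sum_{Y\in\mathcal L}\varphi_Y$. For a reversal $b=(p,q)$, let $\sigma_b$ be the sum of $\varphi_Y(p)$ over the sets $Y\in\mathcal L$ that $b$ leaves. For an ordinary arc, let $\sigma_b=0$. The budget of the arc $b$ gives
$$\sum_{Y:\,b\in\delta^+(Y)}y_Y\le c_b+\sigma_b .$$
The budgets of its links give
$$\Delta_\pi(b)+\sigma_b\le c_b .$$
Indeed, for an ordinary arc and each $w\in N(b)-q$, the difference $\pi(q)-\pi(w)$ is at most the total charge to the link from $w$ to $q$. For a reversal, $\varphi_Y(q)-\varphi_Y(p)$ equals $-\varphi_Y(p)$ if $b$ leaves $Y$, and in every other phase it is at most the charge to the link of $b$.

No arc of $T$ leaves a member of $\mathcal L$. Using (2), the last two displayed inequalities, and (7), we obtain
$$\sum_Yy_Y\le\sum_Yy_Y\,x(\delta^+(Y))\le\sum_{b\notin T}x_b\,(2c_b-\Delta_\pi(b))\le2cx. \qquad\square$$

**Lemma 8** $c(F)\le2\sum_{Y\in\mathcal L}y_Y$.

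**Proof:** Every selected arc and link is exhausted, so $c(F)$ is at most the total charge to the selected arcs and links. We show that phase $Y$ contributes at most $2y_Y$ to this total. Let $t,W,g$ be the arguments of the call for $Y$, with $W$ trimmed.

Phase $Y$ charges only links with head in $Y$, and it charges at most $y_Y$ to each. A call selects only links with head in its own set. So a selected link with head in $Y$ is selected in the call for $Y$, for a subset of $Y$, or for a superset of $Y$.

Suppose the link is selected in the call for a proper superset of $Y$. Then (c) hands it, as the last argument, to the child containing its head. By (c) and (e) it is handed down in the same way to every smaller set containing its head. Hence the link is $g$.

Any other such link lies on $W$, or on a path $R_Z(u)$ with $Z\subsetneq Y$. Links of the latter kind were exhausted before phase $Y$, and so are charged nothing in it. By (6), the charge to selected links is at most $y_Y+\varphi_Y(t)$ if $W$ is present, and at most $y_Y$ if it is absent.

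Phase $Y$ charges only arcs that leave $Y$. Suppose a selected arc $e_Z$ leaves $Y$. Then $Z$ meets $Y$ and is not a proper subset of it, so $Y\subseteq Z$. By (b), the tail of $e_Z$ is the second argument in the call for every member of $\mathcal L$ between $Y$ and $Z$. Thus no arc $e_{Z'}$ with $Y\subseteq Z'\subsetneq Z$ is selected. It follows that at most one selected arc leaves $Y$. Moreover, its tail is $t$, and $W$ is present exactly when it is a reversal.

If that arc is ordinary, the total charge is at most $y_Y+y_Y$. If it is a reversal, the total is at most $(y_Y+\varphi_Y(t))+(y_Y-\varphi_Y(t))$. If there is no such arc, the total is at most $y_Y+\varphi_Y(t)\le2y_Y$. □

**Lemma 9** *The set $T\cup F$ is strongly connected and is the support of a point of $P$.*

**Proof:** Take a safe sequence of arcs of $F$ that cannot be extended, and let $K$ be the set of its arcs. Call a tight set *dry* if no arc of $K$ enters it. Call a node $v$ *free* if no arc of $T$ with head $v$ enters a dry set. Since the sequence cannot be extended,
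$$K\text{ contains every ordinary arc of $F$, and every reversal in $F$ whose tail is free.} \tag{8}$$
Call an arc *good* if it lies in $K$, and a link *good* if it belongs to an arc of $K$. A *good walk* consists of arcs of $T$, good arcs and good links. By Lemma 6(a), a good walk can enter a dry set only on an arc of $T$.

We prove the following statements for every call $\mathrm{Expand}(Y,t,W,g)$, by induction on $|Y|$.

(i) Every arc and link selected in the call, or in its recursive calls, is good.

(ii) Every node of $Y$ has a good walk to $t$ whose nodes all lie in $Y$.

(iii) If $W$ is present, then $t$ is free.

Assume these statements for the children of $Y$. An arc $e_Z$ selected in (d) is either ordinary or, by (iii) for $Z$, has a free tail. So it is good by (8). If the call builds no route, this proves (i). In that case (iii) also holds: if $W$ is present, then $t$ lies in a child, and (iii) for that child applies.

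Suppose that the call builds a route $\lambda_0,\dots,\lambda_m$. The link $\lambda_0$ is selected and enters the closed set $Y$, so it is good by Lemma 6(c) and (8). Assume that $\lambda_0,\dots,\lambda_i$ are good. If $\lambda_i$ ends in a child $Z$, then $\lambda_{i+1}$ starts at $t_Z$, which is free by (iii) for $Z$. Hence $\lambda_{i+1}$ is good by (8).

If instead $\lambda_i$ ends at an own node $v$, we show that $v$ is free. Join $\lambda_0,\dots,\lambda_i$ by the walks that (ii) provides inside the children they visit. This gives a good walk from outside $Y$ to $v$, in which every arc of $T$ has its head in a child. Suppose an arc of $T$ with head $v$ enters a dry set $X$. By Lemma 2(c), $X\subseteq Y$, so the walk enters $X$. It must do so on an arc of $T$, whose head lies in some child $Z$. By Lemma 2(c) again, $X\subseteq Z$. This is impossible, since $X$ contains the own node $v$.

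Thus $v$ is free, and if $i<m$ then $\lambda_{i+1}$ is good by (8). It follows that all links of the route are good and that $t$ is free. This proves (i) and (iii).

For (ii), let $Q$ be the set of nodes of $G_Y$ visited by the route. If there is no route, let $Q$ consist of the node of $G_Y$ that contains $t$. By (5), from any node of $G_Y$ there is a path in $G_Y$ that meets $Q$ only at its end. This path uses arcs of $T$ and arcs $e_Z$ selected in (d). Extend it along the route, if there is one. Whenever the resulting walk is in a child $Z$, use (ii) for $Z$ to move to $t_Z$, which is either $t$ or the tail of the next step. This gives the required good walk and completes the induction.

Apply (i) and (ii) to the initial call. By (i), $K=F$, so Lemma 4 shows that $T\cup F$ is the support of a point of $P$. By (ii) and Lemma 6(b), every node reaches $r$ in $T\cup F$. Finally, $r$ reaches every node in $T$. □

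**Proof of Theorem 5** By Lemma 9 and Theorem 3, Step 3 returns a feasible solution of (I) contained in $T\cup F$. By Lemmas 7 and 8, its cost is at most
$$c(T)+2\sum_Yy_Y\le cx+4cx. \qquad\square$$

## 5 Stronger Requirements

We now show that Theorem 5 fails if more paths to the root are required, or if $f$ is allowed to increase. The first statement is due to Singh and Végh [15] for $k=\ell$. We include a short construction covering all $k\ge\ell\geq 2$, in order to locate the threshold.

**Theorem 10** *Let $k\ge\ell\ge2$ and $n\ge2$. Take $f\equiv k$, and replace the right-hand side of (2) by $\ell$. There is a feasible instance on $n+1$ nodes with integrality gap at least $n/2$.*

**Proof:** The nodes are $v_0=r,v_1,\dots,v_n$. For odd $j$, add $k-1$ copies of $(v_{j-1},v_j)$ and $\ell$ copies of $(v_j,v_{j-1})$. For even $j$, add $k$ and $\ell-1$ copies, respectively. These *path arcs* are unconstrained and cost nothing. For $1\le j<n$, pair number $j$ is a constrained pair of cost zero between $v_{j-1}$ and $v_{j+1}$. Finally, add unconstrained arcs $(v_0,v_n)$ and $(v_n,v_0)$ of cost $1$.

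Let $S_j=\{v_j,\dots,v_n\}$ for $1\le j\le n$. Any other nonempty subset of $V-r$ is entered, and also left, by at least $(k-1)+(\ell-1)\ge k$ path arcs. Given the path arcs, $S_j$ lacks exactly one entering arc if $j$ is odd, and exactly one leaving arc if $j$ is even.

One arc of pair $j$ supplies only $S_j$, and the other supplies only $S_{j+1}$. The $n-1$ pairs cannot supply all $n$ sets, so every integral solution costs at least $1$. The path arcs and the two arcs of cost $1$ form a feasible solution.

For a fractional solution, give value $1$ to the path arcs and $1/n$ to each arc of cost $1$. In pair $j$, give $1-j/n$ to the arc supplying $S_j$ and $j/n$ to the other arc. Then $S_j$ receives $(1-j/n)+(j-1)/n+1/n=1$, and the cost is $2/n$. □

**Theorem 11** *For rooted requirements that are not assumed to be non-increasing, it is NP-hard to decide whether (I) is feasible.*

**Proof:** We reduce from 3SAT. We may assume that each clause has three distinct variables and that each variable occurs at least twice.

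For a variable with occurrences $1,\dots,d$, create nodes $s_i,t_i$ joined by a constrained pair, for $1\le i\le d$. The arc $(t_i,s_i)$ stands for "true" and the arc $(s_i,t_i)$ for "false". The sets $\{t_i,s_{i+1}\}$, with indices modulo $d$, are called *blocks*. The *clause node* of occurrence $i$ is $t_i$ if the occurrence is positive, and $s_i$ if it is negative.

All other arcs are unconstrained. Join the three clause nodes of each clause by a directed triangle. Each clause node receives three arcs from $r$. Every other node of $V-r$ receives four arcs from $r$ and sends one arc to $r$. Thus each node of $V-r$ is entered by exactly four unconstrained arcs, and each block by exactly eight.

Let $\beta(X)$ be the number of blocks contained in $X$. Let $\gamma(X)=1$ if $X$ is a subset of a block, and $\gamma(X)=0$ otherwise. Both functions are intersecting supermodular, so
$$f(X)=1+5\beta(X)+3\gamma(X)$$
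is a rooted requirement. It equals $4$ on single nodes and $9$ on blocks. On every other set it is at most $1+5|X|/2\le3|X|$.

We may assume that a solution contains all unconstrained arcs. It is then a cover exactly when every block is entered by a chosen constrained arc. The $d$ pairs of a variable join its $d$ blocks in a cycle. So an oriented solution is a cover exactly when, for each variable, all its pairs choose "true" or all choose "false".

Such a cover is strongly connected exactly when a chosen constrained arc leaves every triangle. This says that every clause has a true literal. □

We do not know the exact integrality gap of (I) for non-increasing $f$. Our analysis loses one factor of two in the separate budgets for arcs and links (Lemma 7), and another in the charge to the link $g$ (Lemma 8). Removing either loss would give a ratio of $3$ for every $k$.
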